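# THE LIMITS OF BENIGN LANDSCAPES IN HINGE-LOSS QUADRATIC FEASIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bower, Jain and Balzano showed that the hinge loss of a feasible system of trace 0 quadratic inequalities in $\mathbb{R}^2$, in general position, has no spurious local minimizers. We determine how far this guarantee extends in three directions. First, for indefinite $n\times n$ constraint matrices and an unknown with $d<n$ columns, we classify all assumptions on the eigenvalues that exclude spurious local minimizers. Every nonzero trace 0 spectrum requires $d=n-1$. Second, for a vector unknown, the largest linear space of trace 0 matrices for which the guarantee holds has dimension $2\lfloor n/2\rfloor$. Third, for even numbers $n\ge4$ of items and $m\ge2$ of users, hinge-loss collaborative ranking with complete rankings can have spurious local minimizers in every embedding dimension from $2$ to $n+m-4$. It has none in higher dimensions.

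**Index Terms:** Non-Convex Optimization, Quadratic Feasibility, Preference Learning

## 1. INTRODUCTION

In this paper, we ask which assumptions make local search reliable for homogeneous quadratic inequalities. Given real symmetric $n\times n$ matrices $P_i$, the problem is

$$\text{find } x\in\mathbb{R}^n\quad\text{subject to}\quad x^TP_ix>0\ \text{ for all } i. \tag{1}$$

Ordinal embedding and collaborative ranking are two instances, and both have trace 0 matrices. Bower, Jain and Balzano [1] approach (1) through the case $d=1$ of

$$\underset{X\in\mathbb{R}^{n\times d}}{\text{minimize}}\quad L(X)=\sum_i\max\{0,\,1-\langle P_i,XX^T\rangle\}. \tag{2}$$

Taking a *width* $d>1$ is the overparameterization of Burer and Monteiro [2].

We call a finite family $\{P_i\}$, with repetitions allowed, *feasible* if (1) has a solution. The minimum of $L$ is then 0, and a local minimizer is *spurious* if its loss is positive. A class of matrices is *benign at width $d$* if no feasible family drawn from it has a spurious local minimizer.

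Theorem 4 of [1] excludes spurious local minimizers for feasible trace 0 families with $n=2$ and $d=1$, provided no three curves $x^TP_ix=1$ meet. Its authors express the hope that this carries over to higher dimensions. Trace 0 is both a condition on eigenvalues and a linear condition, so we study both kinds of assumption.

Several earlier works are close to ours. Lower bounds on the width are known for semidefinite programs with linear costs [3, 4]. Openness of a parametrization is known to govern whether it creates local minimizers [5, 6], and our Lemma 4 adapts this idea to feasible hinge losses. Behrends [7] determined where matrix multiplication is open. Laurent and von Brecht [8] proved that a differentiable convex function of an $n\times m$ product $UW$ has no spurious local minimizers once the inner dimension reaches $\min\{n,m\}$. They also gave a nondifferentiable counterexample of size $2\times1$. To our knowledge, the three exact limits below are new.

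**Our Contributions:**

- We classify the orthogonally invariant classes of indefinite matrices that are benign at each width $d<n$; see Theorem 2. For trace 0, the planar theorem is the case $n=2$ of the rule $d\ge n-1$. At smaller widths, a local minimizer can violate a fraction of the constraints arbitrarily close to 1; see Corollary 3.
- At width 1, the largest benign linear space has dimension $n$, and the largest one of trace 0 has dimension $2\lfloor n/2\rfloor$; see Theorem 5.
- For collaborative ranking with even numbers $n\ge4$ of items and $m\ge2$ of users, the embedding dimension needed to exclude spurious local minimizers is exactly $n+m-3$; see Theorem 7. When $n=m$, this is asymptotically twice the dimension that suffices for differentiable convex losses.

**Remark:** These are worst-case statements about the hinge loss. They do not say how often stochastic gradient descent reaches a spurious minimizer, and so are compatible with the experiments in [1].

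## 2. THEORY

Two of our constructions use the following bound on a hinge at its kink. For $0<w<1$ and $s\in\mathbb{R}$,

$$\max\{0,-s\}\ \ge\ -ws+\min\{w,1-w\}\,|s|. \tag{3}$$

### 2.1. Assumptions on the Eigenvalues

Fix $1\le d\le n-1$. Write $\lambda_1\ge\dots\ge\lambda_n$ for eigenvalues and let $\tau(P)=P_{11}+\dots+P_{dd}$. Let $\Gamma$ be the group generated by the diagonal sign matrices and the permutations of the first $d$ coordinates, and put $P_\gamma=\gamma P\gamma^T$. We call a local minimizer $X_0$ *strict* if $L(X)>L(X_0)$ for all nearby $X$ with $XX^T\ne X_0X_0^T$.

**Lemma 1.** *Let $P,N$ be symmetric with $\tau(P)>0>\tau(N)$ and positive $(d+1,d+1)$ entries. Assume $P_{11}\ne P_{22}$ and that $P$ has no zero off-diagonal entry. Let $p,q$ be positive integers with*

$$w:=\frac{q|\tau(N)|}{p\,\tau(P)}<1.$$

*For each $\gamma\in\Gamma$, take $p$ copies of $P_\gamma$ and $q$ copies of $N_\gamma$. This family is feasible, and $X_0=\tau(P)^{-1/2}[e_1,\dots,e_d]$ is a strict spurious local minimizer.*

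*Proof.* Conjugation by $\Gamma$ preserves $\tau$ and the $(d+1,d+1)$ entry. Hence $e_{d+1}$ solves (1). At $X_0$, each $P_\gamma$ has value 1 and each $N_\gamma$ has negative value.

Let $X$ be near $X_0$ and put $H=XX^T-X_0X_0^T$. By (3),

$$L(X)-L(X_0)\ge-\langle S,H\rangle+\min\{w,1-w\}\sum_\gamma|\langle P_\gamma,H\rangle|, \tag{4}$$

where $S=\sum_\gamma(wpP_\gamma+qN_\gamma)$. Since $S$ is invariant under $\Gamma$, it is diagonal and its first $d$ diagonal entries agree. They vanish because $\tau(S)=0$.

Write $H=H'+H''$, where $H''$ keeps only the lower right $(n-d)\times(n-d)$ block. Then $\langle S,H'\rangle=0$. The matrix $G=XX^T$ has rank $d$, so its blocks satisfy $G_{22}=G_{21}G_{11}^{-1}G_{12}$. Hence $\|H''\|=O(\|H'\|^2)$.

We claim that $\sum_\gamma|\langle P_\gamma,H'\rangle|$ is a norm on symmetric matrices with zero lower right block. Suppose it vanishes. The functions $1$ and $s_is_j$, $i<j$, are linearly independent on $\{\pm1\}^n$, so the sign matrices give $P_{ij}H'_{ij}=0$ for $i\ne j$. Thus $H'$ is diagonal. For $i<j\le d$, comparing two permutations that differ by a transposition gives $(P_{11}-P_{22})(H'_{ii}-H'_{jj})=0$. Finally, $\tau(P)\neq0$ forces the common diagonal value to be 0.

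The right side of (4) is therefore at least $c\|H'\|-O(\|H'\|^2)$ for some $c>0$. This is positive for small $H\ne0$. □

**Theorem 2.** *Let $1\le d\le n-1$, and let $\mathcal A$ be a class of indefinite symmetric $n\times n$ matrices closed under orthogonal conjugation. Then $\mathcal A$ is benign at width $d$ if and only if one of the following holds:*

S1) $\lambda_1(P)+\dots+\lambda_{d+1}(P)\le0$ *for all* $P\in\mathcal A$.

S2) $\lambda_{n-d+1}(P)+\dots+\lambda_n(P)\ge0$ *for all* $P\in\mathcal A$.

*Proof.* We use Ky Fan's principle [9]. If $\Pi$ is an orthogonal projector of rank $j$, then $\langle P,\Pi\rangle$ lies between the sums of the $j$ smallest and the $j$ largest eigenvalues of $P$. It attains the lower bound only if the range of $\Pi$ is spanned by eigenvectors for the $j$ smallest.

For sufficiency, take a feasible family, a point with $L(X)>0$, and $G=XX^T$. It is enough to find positive semidefinite $G_t$ of rank at most $d$, tending to $G$ as $t\downarrow0$, with

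$$\langle P_i,G_t\rangle>\langle P_i,G\rangle\quad\text{for all } i. \tag{5}$$

Indeed, factor $G_t=Y_tY_t^T$ with $Y_t\in\mathbb{R}^{n\times d}$. Along a subsequence, $Y_t\to Y$ with $YY^T=XX^T$, so $X=YR$ for an orthogonal $R$. Then $Y_tR\to X$ and $L(Y_tR)<L(X)$.

First, assume S1. We shift eigenvalues, an idea that goes back to Lingoes [10] in multidimensional scaling. Let $x_*$ solve (1). Let $G+tx_*x_*^T$ have eigenvalues $g_1\ge\dots\ge g_n$, put $g_{n+1}=0$, and let $\Pi_j$ project onto its first $j$ eigenvectors. Define

$$G_t=G+tx_*x_*^T-\sum_{j=d+1}^n(g_j-g_{j+1})\Pi_j.$$

Its eigenvalues are $\max\{0,g_j-g_{d+1}\}$, so it is positive semidefinite of rank at most $d$. It tends to $G$ because $g_{d+1}\to0$. Condition S1 forces $\lambda_{d+1}(P_i)\le0$, so $\langle P_i,\Pi_j\rangle\le0$ for every $j\ge d+1$. This proves (5).

Second, assume S2. Rotate so that $G$ is supported on its upper left $d\times d$ block $G_{11}$. Fix a nonzero $F\in\mathbb{R}^{(n-d)\times d}$ and define

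$$G_t=\begin{pmatrix}I\\t^2F\end{pmatrix}(G_{11}+tI)\begin{pmatrix}I\\t^2F\end{pmatrix}^T.$$

Then $\langle P_i,G_t-G\rangle=t\,\tau(P_i)+O(t^2)$, and $\tau(P_i)\ge0$ by S2. Only the case $\tau(P_i)=0$ remains. In that case $P_i$ is block diagonal, and its upper block carries its $d$ smallest eigenvalues. These sum to 0 and one is negative, so another is positive. The lower block $D$ is therefore positive definite, and

$$\langle P_i,G_t-G\rangle=t^4\langle D,F(G_{11}+tI)F^T\rangle>0.$$

For necessity, suppose $A\in\mathcal A$ violates S1 and $B\in\mathcal A$ violates S2. Every symmetric matrix is orthogonally conjugate to one with constant diagonal [9]. Apply this to $A$ on the span of its top $d+1$ eigenvectors. We obtain a conjugate $P$ whose first $d+1$ diagonal entries are positive.

Since $P$ is not scalar, each off-diagonal entry of $RPR^T$ is a nonzero analytic function of $R$ on the connected group $SO(n)$. So is the difference of its first two diagonal entries. A small generic rotation therefore gives the remaining properties of $P$ in Lemma 1.

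Let $N$ be a diagonal conjugate of $B$ that lists the $d$ smallest eigenvalues first and then $\lambda_1(B)>0$. Lemma 1 applies with $q=1$ and $p$ large. □

No indefinite matrix satisfies S2 when $d=1$. For the objective in [1], the exact condition is therefore $\lambda_1+\lambda_2\le0$. This is a condition on the trace only when $n=2$.

**Corollary 3.** *The trace 0 matrices are benign at every width $d\ge n-1$. Conversely, let $A\ne0$ have trace 0, let $1\le d\le n-2$, and let $\epsilon>0$. Some feasible family of orthogonal conjugates of $A$ has a strict spurious local minimizer at which at least a $1-\epsilon$ fraction of the constraints have negative value.*

*Proof.* For $d=n-1$, use S1, noting that the trace 0 matrices in a feasible family are indefinite. For $d\ge n$, take $G_t=G+tx_*x_*^T$ in (5).

For $d\le n-2$, the matrix $A$ violates both S1 and S2. Construct $P$ and $N$ as above with $B=A$. Consider the pairs $(\ell,E)$ in which $\ell$ is a line on which $A$ is positive and $E\perp\ell$ is a $d$-dimensional subspace. Such lines form a connected set, because shrinking the other components moves each into the span of the positive eigenspaces. The choices of $E$ form a connected Grassmannian, so the set of pairs is connected.

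The matrices $P$ and $N$ show that the trace of the form $A$ on $E$ takes both signs on this set. It therefore takes arbitrarily small negative values. For any $q$, we may thus choose a new $N$ with positive $(d+1,d+1)$ entry and $-\tau(P)/q<\tau(N)<0$. Lemma 1 with $p=1$ gives the fraction $q/(q+1)$. □

### 2.2. Linear Assumptions

In this section $d=1$. Let $V$ be a linear space of symmetric matrices with basis $B_1,\dots,B_k$, and let

$$Q(x)=(x^TB_1x,\dots,x^TB_kx).$$

The quadratic forms in $V$ are the linear functions of $Q$. Since the $B_j$ are independent, $Q(\mathbb{R}^n)$ spans $\mathbb{R}^k$. Let $T_x$ be the set of all limits of

$$\frac{Q(x_j)-Q(x)}{t_j},\qquad x_j\to x,\quad t_j\to0^+.$$

**Lemma 4.** *The space $V$ is benign if and only if $Q(\mathbb{R}^n)\subseteq T_x$ whenever $Q(x)\ne0$. If $V$ is not benign, then $k\ge3$, and some feasible family of $k$ matrices in $V$ has a spurious local minimizer.*

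*Proof.* First, assume the inclusions. Take a family in $V$ with feasible point $x_*$, and suppose $L(x)>0$. If $Q(x)\ne0$, choose $x_j,t_j$ giving the limit $Q(x_*)$. Then

$$x_j^TP_ix_j=x^TP_ix+t_j\left(x_*^TP_ix_*+o(1)\right),$$

so $L(x_j)<L(x)$ for large $j$. If $Q(x)=0$, then $L(z)$ equals a constant minus $\sum_iz^TP_iz$ near $x$. This is strictly concave in the direction $x_*$. In neither case is $x$ a local minimizer.

Second, suppose $Q(x)\ne0$ and $Q(x_*)\notin T_x$. Scaling $x$ shows that $\mathbb{R}Q(x)\subseteq T_x$, so $Q(x)$ and $Q(x_*)$ are independent. Change the basis of $V$ so that $Q=(a,b,c)$, where $b=(b_1,\dots,b_{k-2})$ and

$$Q(x)=(1,0,0),\qquad Q(x_*)=(0,0,1).$$

There is an $M>0$ such that

$$c(z)\le M\|b(z)\|_\infty\quad\text{for all } z \text{ near } x. \tag{6}$$

Otherwise, some $z_j\to x$ would satisfy $c(z_j)>j\|b(z_j)\|_\infty$. Rescaling so that $a(z_j)=1$ and taking $t_j=c(z_j)$ would give $Q(x_*)\in T_x$.

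If $k=2$, then (6) makes $x$ a local maximizer of the quadratic form $c$. So $c$ is negative semidefinite, contradicting $c(x_*)=1$. Hence $k\ge3$.

Put $b_0=-(b_1+\dots+b_{k-2})$ and $\epsilon=1/((k+1)M)$. Take the $k$ forms

$$a+b_j+\epsilon c\quad(0\le j\le k-2),\qquad -\tfrac{k-1}{2}a+\epsilon c.$$

Each equals $\epsilon$ at $x_*$, so the family is feasible. Let $r_j=1-a-b_j-\epsilon c$. Using $\max\{0,r\}=(r+|r|)/2$, we find that near $x$,

$$L=\tfrac{k+1}{2}(1-\epsilon c)+\tfrac12\sum_j|r_j|.$$

Each $b_j$ equals the mean of the $r_i$ minus $r_j$, so $\|b\|_\infty\le\sum_j|r_j|$. Now (6) gives $L\ge\frac{k+1}2=L(x)$ near $x$. □

In particular, every space of dimension at most 2 is benign, whatever the traces. This parallels Dines' theorem that two quadratic forms have a convex joint range [11].

**Theorem 5.** *At width 1, the largest dimension of a benign linear space of symmetric $n\times n$ matrices is $n$. Among spaces of trace 0 matrices, it is $2\lfloor n/2\rfloor$.*

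*Proof.* First we give examples. For the diagonal matrices, $Q$ squares each real coordinate. For trace 0, group the coordinates into $\lfloor n/2\rfloor$ complex numbers $z_j$, ignoring one coordinate if $n$ is odd. Take the span of the forms $\operatorname{Re}z_j^2$ and $\operatorname{Im}z_j^2$. In both examples, coordinatewise square roots give $x_t\to x$ with $Q(x_t)=Q(x)+tQ(x_*)$ as $t\downarrow0$. Both spaces are benign by Lemma 4.

Now let $V\ne\{0\}$ be benign. Choose $x$ with $Q(x)\ne0$ at which the derivative $DQ$ has maximal rank. By the constant rank theorem, $T_x$ lies in the range of $DQ(x)$. By Lemma 4, $T_x$ spans $\mathbb{R}^k$. So $DQ(x)$ has rank $k$, and $k\le n$.

It remains to exclude the case in which $V$ has trace 0 and $k=n$ is odd. We will find $x$ with $Q(x)\ne0$ such that $T_x$ lies in a closed half-space whose boundary contains 0. By Lemma 4, so does $Q(\mathbb{R}^n)$. Then $V$ contains a nonzero positive semidefinite matrix, a contradiction.

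The Jacobian $J=\det DQ$ is a nonzero homogeneous polynomial of odd degree $n$. Hence $J=h^eJ_1$, where $h$ is irreducible over $\mathbb{R}$, $h\nmid J_1$, and both $e$ and $\deg h$ are odd.

Suppose $h$ divides every form in $V$. Then $h$ is linear, and by dimension $V$ consists of all products of $h$ with linear forms. These include $h^2$, which has positive trace. So some form $f\in V$ is not divisible by $h$.

Choose a nonzero partial derivative $\partial_ih$. Then $h\nmid J_1f\,\partial_ih$. An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set [12, Theorem 4.5.1]. Since $h$ has odd degree, it changes sign. It therefore has a real zero $x$ at which $J_1f\,\partial_ih\ne0$.

Near $x$, take analytic coordinates $(u,t)\in\mathbb{R}^{n-1}\times\mathbb{R}$ with $t=h$. In this neighborhood $Q\ne0$, and the Jacobian vanishes to order exactly $e$ along $t=0$. Move $x$ along $t=0$ so that $u\mapsto Q(u,0)$ has locally constant rank $\rho\le n-1$. The analytic constant rank theorem gives target coordinates in $\mathbb{R}^\rho\times\mathbb{R}^{n-\rho}$ in which the second component of $Q(u,0)$ vanishes. Since $J\not\equiv0$, we can write

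$$Q(u,t)=\big(\varphi(u,t),\ t^pg(u,t)\big),\qquad p\ge1,\quad g(\cdot,0)\not\equiv0.$$

Move $x$ along $t=0$ once more so that $g(x)\ne0$.

The change of target coordinates acts on $T_x$ by an invertible linear map. In the new coordinates, the second component of every vector in $T_x$ is a multiple of $g(x)$, and a nonnegative multiple if $p$ is even. If $\rho\le n-2$, then $T_x$ lies in a proper subspace and we are done. If $\rho=n-1$, then $D_u\varphi(x)$ is invertible, and the Jacobian is

$$t^{p-1}\big(p\,g\det D_u\varphi+O(t)\big).$$

Thus $p=e+1$ is even, and $T_x$ lies in a half-space. □

### 2.3. A Smallest Counterexample

Consider the trace 0 forms

$$(x_1+x_2)^2-2x_3^2,\qquad(x_1-x_2)^2-2x_3^2,\qquad x_2^2-x_1^2.$$

At width 1, $L(e_2)=0$ and $L(e_1)=2$. Put $s=1-x_1^2-x_2^2+2x_3^2$. Near $e_1$,

$$\begin{aligned}L(x)&=2-2x_2^2+2x_3^2+\max\{|s|,2|x_1x_2|\}\\&\ge2+2x_3^2+|x_2|\,(|x_1|-2|x_2|)+|s|/2.\end{aligned}$$

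So $e_1$ is a strict spurious local minimizer. Corollary 3 shows that three variables are needed for trace 0, and Lemma 4 shows that three constraints are needed.

The loss on a small sphere around $e_1$ exceeds the loss at $e_1$, and the loss inside is positive. These facts and feasibility survive small perturbations of the matrices. Hence no general position assumption restores the planar theorem in $\mathbb{R}^3$.

## 3. COLLABORATIVE RANKING

We now turn to constraints that come from rankings. In this section there are $n$ items and $m$ users, with factors $U\in\mathbb{R}^{n\times d}$ and $W\in\mathbb{R}^{d\times m}$. User $u$ supplies a set $E_u$ of pairs $(i,j)$, meaning that $i$ is preferred to $j$, all consistent with one ranking. With scores $Z=UW$, the loss is

$$L(U,W)=\sum_u\sum_{(i,j)\in E_u}\max\{0,\,1-Z_{iu}+Z_{ju}\}. \tag{7}$$

Centering the columns of $U$ is a linear projection that preserves (7). We may therefore assume throughout that these columns lie in $\mathbf 1^\perp$.

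**Lemma 6.** *Assume $\ker U\subseteq\operatorname{col}W$, $\alpha^TU=0$ and $W\beta=0$. As $(U',W')\to(U,W)$, the matrix $H=U'W'-UW$ satisfies $\alpha^TH\beta=o(\|H\|)$.*

*Proof.* Let $I$ index a basis of the rows of $U$, and let $J$ index a basis of the columns of $W$. The subscript $I$ selects rows and $J$ selects columns. The matrix $U'_I$ has a bounded right inverse $R$. Put $W''=W'-RH_I$. Then $U'_IW''=U_IW$, and $W''_J$ has a bounded left inverse.

Since $\ker U\subseteq\operatorname{col}W$, the kernel of $U_IW_J=U'_IW''_J$ has dimension $d-|I|$. The matrix $W''_J$ maps this kernel injectively into $\ker U'_I$, which has the same dimension. Hence $\ker U'_I\subseteq\operatorname{col}W''_J$.

The vector $W''\beta$ lies in $\ker U'_I$ and tends to 0. So $W''\beta=W''\gamma$ for some $\gamma\to0$ supported on $J$. Let $H''=U'W''-UW$, which is $O(\|H\|)$. Since $\alpha^TU=0$, we have $\alpha^TH''\beta=\alpha^TH''\gamma$. Therefore

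$$\alpha^TH\beta=\alpha^TH''\gamma+(\alpha^TU')RH_I\beta.$$

Both terms are $o(\|H\|)$, because $\gamma\to0$ and $\alpha^TU'\to0$. □

**Theorem 7.** *Let $n\ge4$ and $m\ge2$.*

R1) *If $d\ge n+m-3$, every local minimizer of (7) has loss 0.*

R2) *If $n$ and $m$ are even, there are complete rankings, only two of them distinct, with the following property. For every $2\le d\le n+m-4$, the loss (7) has minimum 0 and a spurious local minimizer. At that minimizer, only $3(n-2)/2$ of each user's $\binom n2$ comparisons hold strictly.*

*Proof.* For R1, suppose $L(U,W)>0$. Choose $Y\in\mathbb{R}^{n\times m}$ with centered columns and $Y_{iu}>Y_{ju}$ for all $(i,j)\in E_u$.

First, assume $Z=0$. Nearby, the loss is a constant minus $\langle S,U'W'\rangle$, where $\langle S,Y\rangle>0$. This is a nonconstant harmonic function of $(U',W')$, so it has no local minimizer.

Second, assume $Z\ne0$. This case can also be deduced from Behrends' criterion [7], but we argue directly. Let $\mu=n-1-\operatorname{rank}U$ and $\nu=m-\operatorname{rank}W$. The dimension of $\ker U$ modulo $\operatorname{col}W$ is

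$$e=d-\operatorname{rank}U-\operatorname{rank}W+\operatorname{rank}Z\ \ge\ \mu+\nu-1.$$

Since also $e\ge0$, we have $e\ge\min\{\mu,\nu\}$. Project $Y$ away from the column space of $U$ and the row space of $W$. This gives $Y=AW+UB+Y_0$ with $\operatorname{rank}Y_0\le\min\{\mu,\nu\}$, so we may write $Y_0=\sum_{i=1}^ey_iw_i^T$.

Choose $v_1,\dots,v_e\in\ker U$ independent modulo $\operatorname{col}W$, and choose $\xi_i\perp\operatorname{col}W$ with $\xi_i^Tv_j=\delta_{ij}$. Put $A_0=\sum_iy_i\xi_i^T$ and $B_0=\sum_iv_iw_i^T$. Then $A_0W=0$, $UB_0=0$ and $A_0B_0=Y_0$. Consequently,

$$(U+\sqrt tA_0+tA)(W+\sqrt tB_0+tB)=Z+tY+O(t^{3/2}).$$

Every comparison improves for small $t>0$, so $(U,W)$ is not a local minimizer.

For R2, write $n=2p+2$ and name the items $a,b,a_1,\dots,a_p,b_1,\dots,b_p$. Give each of the following rankings to half of the users:

$$a\succ a_1\succ\dots\succ a_p\succ b\succ b_1\succ\dots\succ b_p,$$

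$$b\succ b_p\succ\dots\succ b_1\succ a\succ a_p\succ\dots\succ a_1.$$

Using one coordinate for each ranking attains loss 0 whenever $d\ge2$.

Let $z$ be the centered indicator vector of $\{a,b\}$. Call a comparison $(i,j)$ *tight* if $z_i-z_j=1$. All other comparisons have $z_i-z_j\in\{0,-1\}$. In the first ranking, the tight comparisons are $(a,a_j)$, $(a,b_j)$ and $(b,b_j)$. These $3p$ pairs form a connected graph on the items.

Give weight $w_{ij}=1/3$ to the tight comparisons of the first ranking and weight 1 to its other comparisons. Let $\alpha=\sum w_{ij}(e_i-e_j)$. Counting gives

$$\alpha_a=-\alpha_b=1+\tfrac{2p}3,\qquad\alpha_{a_j}=2p-2j+\tfrac53,\qquad\alpha_{b_j}=\tfrac13-2j.$$

Thus $\alpha$ is orthogonal to both $\mathbf 1$ and $z$.

Suppose a user with the first ranking has scores $z+h$, with $h$ small and centered. By (3) and connectedness, that user's loss exceeds its value at $z$ by at least

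$$-\alpha^Th+\tfrac13\sum_{(i,j)\text{ tight}}|h_i-h_j|\ \ge\ -\alpha^Th+c\|h\|, \tag{8}$$

for a constant $c>0$. The involution $a\leftrightarrow b$, $a_j\leftrightarrow b_{p+1-j}$ exchanges the two rankings, fixes $z$, and negates $\alpha$. So (8) holds for the second ranking with $-\alpha$ in place of $\alpha$.

Let $\beta\in\{\pm1\}^m$ equal $1$ on users with the first ranking and $-1$ on the others. Write $d=1+d_1+d_2$ with $0\le d_1\le n-3$ and $0\le d_2\le m-2$. Choose $U_1\in\mathbb{R}^{n\times d_1}$ so that $[z,U_1]$ has independent columns in $\{\mathbf 1,\alpha\}^\perp$. Choose $W_1\in\mathbb{R}^{m\times d_2}$ so that $[\mathbf 1,W_1]$ has independent columns in $\beta^\perp$. Set

$$U=[\,z,\ U_1,\ 0\,],\qquad W^T=[\,\mathbf 1,\ 0,\ W_1\,].$$

Then $UW=z\mathbf 1^T$, so the loss is positive and exactly $3p$ comparisons per user hold strictly. The kernel of $U$ is spanned by the last $d_2$ coordinate vectors, which lie in $\operatorname{col}W$. Hence Lemma 6 applies. Summing (8) over the users, with $H=U'W'-UW$, gives

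$$L(U',W')-L(U,W)\ \ge\ -\alpha^TH\beta+c\|H\|_F\ \ge\ \tfrac c2\|H\|_F$$

for all $(U',W')$ near $(U,W)$. □

The last inequality shows that every small change of the factors that alters a score difference strictly increases the loss. For $d\ge\min\{n,m\}$, these minimizers are caused by the kink of the hinge, since no differentiable convex loss has spurious local minimizers in that range [8].
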